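\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\xj}{\mathbf{x}_j}
\newcommand{\vm}{v_{\max}}
\newcommand{\dm}{d_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Nor}{Nor}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\Wall}{Wall}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\begin{abstract}
Decentralized abstractions of coupled single integrators exist for arbitrarily weak free inputs, but their transitions specify the cell of an agent only at the sampling instants. We determine how much input is needed to make the transitions confined, in the sense that an agent which starts in the interior of its cell touches no cell except that one and its target. Let $n\ge2$. All systems in $\R^n$ with Lipschitz couplings bounded by $M$ and free inputs bounded by $\vm<M$ admit a confined abstraction whose cells are simple polytopes, possibly curved, if and only if $\vm/M>\sqrt{1-1/n}$. The cubic grid attains this threshold. For $n=3$ the same threshold holds over all decompositions into convex cells, and in general the threshold for convex cells is $1-\Theta(1/n)$. For cells of arbitrary shape it is at least $1-(7+6\ln m)/(n-1)$, provided that at most $m$ walls of a cell pass through any point.
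\end{abstract}

\title[Confined Transitions between Simple Polytopes]{The Input Threshold $\sqrt{1-1/n}$ for Multi-Agent Abstractions with Confined Transitions between Simple Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A discrete abstraction replaces the motion of a robot by a sequence of cells, so that plans can be computed on a graph. For agents with coupled dynamics, Boskos and Dimarogonas \cite{BD} construct one such graph per agent from the cells of its neighbors alone. Their main theorem applies however small the bound $\vm$ on the free inputs is compared with the bound $M$ on the coupling terms. It guarantees that each agent occupies the planned cell at every sampling instant. Between two instants the agent may cross many other cells, and these matter whenever the task includes avoiding a region or another agent. It is therefore natural to ask how far the theorem can be strengthened so that no further cell is met. We call transitions with this property confined.

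The framework of \cite{BD} originates in \cite{BD15}, and has been extended to larger neighborhoods in the network \cite{BD19} and to finite horizons \cite{BD20}. These works give sufficient conditions for sampled transitions. Closest to our question is \cite{NHVD}, where planar agents must pass between neighboring hexagons in a common time step without intersecting other regions, and controllers are sought by solving a robust optimal control problem. For a single system and a given polytope, leaving through a prescribed facet is the subject of \cite{HS}, and abstractions of this kind on triangulated environments appear in \cite{BIP}. The choice of the cells has been studied with respect to the size of an abstraction, through the optimization of grids in \cite{WRR} and through information theoretic lower bounds in \cite{DG}. Here we study a different limitation, which is not removed by adding states or by changing the time step or the control laws.

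In particular, we show that for agents in $\R^n$, $n\ge2$, the critical value of $\vm/M$ is
\begin{equation}\label{kappa}
\kappa_n:=\sqrt{1-1/n}.
\end{equation}
Above this value, a sufficiently fine cubic grid gives confined transitions for every system of the class considered in \cite{BD}. At or below it, a system of three agents admits no confined abstraction whose cells are simple polytopes or $C^1$ diffeomorphic images of them. This covers triangulations, decompositions into boxes and curvilinear meshes, and the cells need not be congruent or meet face to face. Among locally finite decompositions into flat simple polytopes, only those consisting of rectangular boxes can work down to the threshold. The lower bound is local. Up to a term proportional to the cell diameter, it applies to any system in which the neighbors of some agent can produce a drift of a given magnitude in every direction.

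We also treat cells which are not simple. For $n=3$ the threshold remains $\sqrt{2/3}$ over all convex cells, and for large $n$ it lies between $\sqrt{1-2\pi e/n}$ and $\kappa_n$. For cells of arbitrary shape it still tends to one, unless exponentially many walls of a cell pass through a point. We do not determine the exact value for general convex cells when $n\ge4$, or for unrestricted cells.

The main difficulty is that two requirements compete at a vertex of the decomposition. An agent which drifts into a corner can select its exit facet only if the corner is sharp enough, whereas it can continue on the other side only if the adjacent corner is wide enough. We prove that the best compromise among simplicial corners is the orthant. The proof exchanges one edge at a time so as to decrease a norm, an idea borrowed from the sign changes in Bang's solution of the plank problem \cite{Bang}.

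The paper has the following structure. Section 2 fixes notation and Section 3 defines confined discretizations. In Section 4 we turn confinement into a condition on the corners of the cells, and in Section 5 we study the resulting extremal problem. The thresholds are derived in Section 6 and evaluated for a network in three dimensions in Section 7. Section 8 concludes, and two proofs are deferred to the Appendix.

\section{Preliminaries and Notation}

Throughout, $n\ge2$. We write $B(x;R)$ for the closed Euclidean ball, $\omega_n$ for the volume of $B(0;1)$, $\Sph$ for the unit sphere and $\angle(w,z)$ for the angle between nonzero vectors. Interior and relative interior are denoted by $\inte$ and $\ri$, and $a_+:=\max\{a,0\}$. The map $\sat_M$ is the nearest point projection onto $B(0;M)$.

For $x\in S\subset\R^n$, the normal cone $\Nor(S,x)$ consists of the vectors $w$ with $\ip{w}{y-x}\le o(|y-x|)$ as $y\to x$ in $S$. It contains $w$ whenever $x$ maximizes $\ip{w}{\cdot}$ over $S$. The tangent cone $\Tan(S,x)$ consists of all limits of $(y_k-x)/t_k$ with $y_k\in S$ and $t_k\downarrow0$. The polar of a closed convex cone $K$ is $K^\circ:=\{w:\ip{w}{y}\le0,\forall y\in K\}$.

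A \textbf{corner} is a convex polyhedral cone $T\subset\R^n$ which has nonempty interior and contains no line. Its edges are identified with the unit vectors that span them, and $\nu_F$ is the outer unit normal of its facet $F$. A corner is \textbf{simplicial} if it has $n$ edges, or equivalently $n$ facets. The polar $T^\circ$ is again a corner. Its edges are the vectors $\nu_F$, and its facets are the sets $T^\circ\cap e^\perp$, with $e$ an edge of $T$.

\begin{dfn}
A \textbf{curved polytope} is a set $S=\Phi(P)$, where $P$ is an $n$-dimensional convex polytope and $\Phi$ is a $C^1$ diffeomorphism from a neighborhood of $P$ onto an open subset of $\R^n$. The faces of $S$ are the images of those of $P$. We call $S$ \textbf{simple} if every vertex lies on exactly $n$ facets. $\triangleleft$
\end{dfn}

The tangent cones of a curved polytope are linear images of those of $P$, and $\Nor(S,x)=\Tan(S,x)^\circ$. The cone $\Tan(S,x)$ is a corner exactly at the vertices, and a half-space exactly at the relative interior points of the facets. We will use three known facts.

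\noindent\textbf{Fact I.} If $K$ is a closed convex cone and $z\notin K^\circ$, then $\dist(z,K^\circ)=\ip{z}{y}$ for some unit vector $y\in K$, namely, the normalized projection of $z$ onto $K$.

\noindent\textbf{Fact II.} A continuous map of a convex polytope into itself which maps every face into itself is onto. This form of the lemma of Knaster, Kuratowski and Mazurkiewicz \cite{KKM} holds because the linear homotopy to the identity preserves the boundary, so that the map has degree one.

\noindent\textbf{Fact III.} Let $\mathbb E$ and $\|\cdot\|_q$ refer to the uniform probability measure on $\Sph$. For every Lipschitz function $g:\Sph\to\R$ and $q\ge2$,
\begin{equation}\label{moment}
\|g-\mathbb Eg\|_q\le\sqrt{\tfrac{q-1}{n-1}}\,\|\nabla g\|_q.
\end{equation}
This is the moment estimate of \cite{AS}, applied to the logarithmic Sobolev inequality of the sphere \cite{MW}.

\section{Problem Formulation}

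We adopt the model of \cite{BD}. The states of $N$ agents lie in a domain $D\subset\R^n$ and evolve according to
\begin{equation}\label{system}
\dot x_i=f_i(x_i,\xj)+v_i,\qquad |f_i|\le M,\qquad |v_i|\le\vm,
\end{equation}
where $0<\vm<M$ and $\xj$ collects the states of the $N_i$ neighbors of agent $i$. Each $f_i$ is globally Lipschitz, with constant $L_1\ge0$ in $\xj$ and $L_2\ge0$ in $x_i$, and we set
\[
L_0:=\max_i\big(L_2+L_1\sqrt{N_i}\big).
\]
As in Assumption (IA) of \cite{BD}, the set $D^N$ is forward invariant under all piecewise continuous inputs that obey the bound. This is automatic for $D=\R^n$.

A \textbf{cell decomposition} $\cS$ is a finite or countable cover of $D$ by nonempty connected sets with disjoint interiors, each of which is the closure in $D$ of its interior. The supremum $\dm$ of their diameters is required to be finite. Notice that no cell meets the interior of another. For distinct cells $S,S'$, we denote by $\Wall(S,S')$ the closure in $D$ of the set of points which belong to $S$, to $S'$ and to no other cell. These subsets of $S\cap S'$ are the \textbf{walls} of $S$, and walls with different $S'$ are counted separately.

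Fix a time step $\delta t>0$. A \textbf{configuration} of agent $i$ assigns a cell to $i$ and to each of its neighbors. A feedback law $v_i=k_i(t,x_i,\xj)$ for this configuration, which may also depend on $x_i(0)$, has \textbf{Property (P)} of \cite[Definition 4.1]{BD} if it is locally Lipschitz, is defined beyond time $\delta t$, and satisfies $|k_i|\le\vm$ for $t\le\delta t$ whenever each of its state arguments is within distance $(M+\vm)\delta t$ of the corresponding cell. The zero law has this property. By \cite[Proposition 4.9]{BD}, if all agents start in their cells and use such laws, then on $[0,\delta t]$ the solution exists, stays in $D^N$ and respects the input bound.

\begin{dfn}\label{def:confined}
Consider a configuration of agent $i$ in which its own cell is $S$.

\noindent\textbf{(i)} The transition to a cell $S'$ is \textbf{well posed} \cite[Definition 4.3]{BD} if some law with Property (P) ensures $x_i(\delta t)\in S'$, for all initial states compatible with the configuration and all laws of the other agents with Property (P).

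\noindent\textbf{(ii)} The transition is \textbf{confined} if this law can be chosen so that, in addition, whenever $x_i(0)\in\inte S$, the arc $x_i([0,\delta t])$ meets no cell other than $S$ and $S'$.

\noindent\textbf{(iii)} The space-time discretization $\cS-\delta t$ is well posed, respectively confined, if every configuration of every agent has at least one such transition. $\triangleleft$
\end{dfn}

The choice $S'=S$ is allowed. Initial states on the boundary are exempt in (ii), since they may already belong to a third cell. Since cells are closed, passing through an edge or vertex of a third cell counts as meeting it. Our lower bounds use this convention.

By \cite[Theorem 6.3]{BD}, every sufficiently fine decomposition is well posed for a suitable time step. \textit{We seek the values of $\vm/M$ for which a confined discretization can be guaranteed as well.} The worst case will be attained by the system
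\begin{equation}\label{test}
\dot x_1=\sat_M(x_2-x_3)+v_1,\qquad \dot x_2=v_2,\qquad \dot x_3=v_3,\qquad D=\R^n,
\end{equation}
in which agents 2 and 3 are the neighbors of agent 1, and $L_2=0$.

\section{Exit Conditions for Confined Transitions}

In this section we remove the dynamics from the problem. The first step is a tangency condition, of the same type as the necessary conditions for control to a facet in \cite{HS}.

\begin{lemma}\label{lem:exit}
Let the transition from $S$ to $S'$ be confined for a configuration of agent $i$. Let $x\in S$ and $w\in\Nor(S,x)\cap\Sph$, and assume that $\ip{f_i(x,\xj)}{w}>\vm$ for some neighbor states $\xj$ in the cells of the configuration. Then $S'\ne S$, and
\begin{equation}\label{exit}
x\in\Wall(S,S'),\qquad w\notin\Nor(S',x).
\end{equation}
\end{lemma}

\begin{proof}
Write $\ip{f_i(x,\xj)}{w}=\vm+2c$. For small $t\in(0,\delta t]$, start agent $i$ at a point of $\inte S$ within distance $t^2$ of $x$, and its neighbors at $\xj$. Assign to $i$ the law which realizes the transition, and the zero law to all others. All speeds are at most $2M$, so for small $t$ we have $\ip{\dot x_i}{w}\ge c$ on $[0,t]$. Hence, the position $y_t$ of agent $i$ at time $t$ satisfies
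\begin{equation}\label{progress}
|y_t-x|\le2Mt+t^2,\qquad\ip{w}{y_t-x}\ge ct-t^2.
\end{equation}
Since $w\in\Nor(S,x)$, it follows that $y_t\notin S$ for small $t$. Confinement gives $y_t\in S'$, and thus $S'\ne S$. The arc $x_i([0,t])$ is connected, is covered by the relatively closed sets $S$ and $S'$, and meets both. It therefore contains a point of $S\cap S'$, which lies in no other cell. Letting $t\to0$ we get $x\in\Wall(S,S')$. Finally, \eqref{progress} and $y_t\in S'$ show that $w\notin\Nor(S',x)$.
\end{proof}

A strong drift satisfies the hypothesis of the lemma for a whole cap of directions $w$, and one cell $S'$ has to serve all of them.

\begin{dfn}
Let $\gamma\in(0,\pi/2)$. A compact cell $S$ \textbf{has $\gamma$-exits} if for each $z\in\Sph$ there is a cell $S'\neq S$, called an exit in direction $z$, such that \eqref{exit} holds for all $x\in S$ and all nonzero $w\in\Nor(S,x)$ with $\angle(w,z)<\gamma$. $\triangleleft$
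\end{dfn}

The next two results rely on the following hypothesis on a point $x_*\in D$.

\noindent\textbf{(H)} The cells are either all convex or all curved polytopes. The ball $B(x_*;4\dm)$ lies in $D$, and every cell contained in it has $\gamma$-exits. $\triangleleft$

\begin{lemma}\label{lem:facets}
Under \textup{(H)}, every cell contained in $B(x_*;4\dm)$ is a curved polytope. Furthermore, each facet $F$ of a cell $S\subset B(x_*;2\dm)$ is a facet of exactly one other cell $S_F$, and the outer normals of $S$ and $S_F$ along $F$ are opposite.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

We now describe the structure that this produces at a vertex.

\begin{dfn}\label{def:fan}
A \textbf{fan} is a nonempty indexed family $\cT$ of corners, together with a rule which assigns to each $T\in\cT$ and each facet $F$ of $T$ a member $T_F\in\cT$. We require that $T_F$ has $F$ as a facet, lies on the other side of it, and satisfies $(T_F)_F=T$. For given $T$, let
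\[
Z_F:=\bigcup\{T^\circ\cap e^\perp:e\text{ is an edge of }T,\ e\notin F\},\qquad
\Delta_F(z):=\dist\big(z,Z_F\cup T_F^\circ\big).
\]
The fan \textbf{has margin} $\beta\in(0,1)$ if for every $T\in\cT$ and $z\in\Sph$ with $\dist(z,T^\circ)<\beta$, some facet $F$ of $T$ satisfies $\Delta_F(z)\ge\beta$. $\triangleleft$
\end{dfn}

Informally, a drift close to $Z_F$ pushes the agent out of $T$ away from $F$, and a drift close to $T_F^\circ$ prevents it from continuing in $T_F$. Notice that $Z_F$ is the union of the facets of $T^\circ$ which do not contain $\nu_F$. Since a proper face is the intersection of the facets containing it,
\begin{equation}\label{faces}
C\subset Z_F\quad\text{for every face $C$ of $T^\circ$ with }\nu_F\notin C.
\end{equation}
Also, each $\Delta_F$ is continuous and positively homogeneous. As each corner has finitely many facets, a fan which has every margin less than $\beta$ has margin $\beta$.

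\begin{prop}\label{prop:fan}
Assume \textup{(H)}, and let $p$ be a vertex of a cell containing $x_*$. Then the cones $\Tan(S,p)$ of the cells $S$ with vertex $p$ form a fan with margin $\sin\gamma$.
\end{prop}

\begin{proof}
These cells lie in $B(x_*;2\dm)$. Let $S$ be one of them and $T:=\Tan(S,p)$. We use the same letter for a facet $F\ni p$ of $S$ and for its tangent cone at $p$. By Lemma \ref{lem:facets}, the latter is a facet of both $T$ and $T_F:=\Tan(S_F,p)$, and these cones lie on opposite sides of it. As $F$ contains no line, neither does $T_F$. Thus $p$ is a vertex of $S_F$, and we obtain a fan.

Let $z\in\Sph$ be such that $O:=\inte B(z;\sin\gamma)$ contains a point $w_0\in T^\circ$, and let $S'$ be an exit of $S$ in direction $z$. Every vector in $O$ is nonzero and forms an angle less than $\gamma$ with $z$. Hence $p\in\Wall(S,S')$, so there are points of $S\cap S'$ arbitrarily close to $p$ which lie in no other cell. Such a point, if close enough, lies on a facet $F\ni p$ of $S$, and thus in $S_F$. We conclude that $S'=S_F$. It remains to show that $O$ meets neither $Z_F$ nor $T_F^\circ$.

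Suppose that $w\in O\cap T^\circ\cap e^\perp$ for an edge $e\notin F$, and let $E$ be the edge of $S$ which leaves $p$ in direction $e$. Then $w$ is a nonnegative combination of the normals at $p$ of the facets containing $E$. By continuity of these normals, $\Nor(S,x)$ meets $O$ for all $x\in E$ near $p$. From \eqref{exit} we get that these points lie in $S_F$, and hence $e\in T_F$. This is impossible, because $\ip{\nu_F}{e}<0$. Therefore $O\cap Z_F=\emptyset$.

Suppose next that $w\in O\cap T_F^\circ$. By \eqref{exit} at $x=p$, we have $w\notin T^\circ$. Both $w_0$ and $w$ are nonpositive on $F$. Thus, the segment from $w_0$ to $w$ leaves $T^\circ$ at a point orthogonal to an edge of $T$ outside $F$. This point lies in $O\cap Z_F$, which is a contradiction.
\end{proof}

\section{Extremal Properties of the Cell Corners}

We next bound the margin of a fan. The $2^n$ orthants have margin $1/\sqrt n$, because every unit vector has a coordinate of at least this magnitude. We will show that no simplicial fan does better. The following lemma expresses the requirement that corners be sharp.

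\begin{lemma}\label{lem:ball}
Let $T$ belong to a fan with margin $\beta$.

\noindent\textbf{(i)} Every face $C$ of $T^\circ$ of dimension at least two contains a unit vector $u$ with $B(u;\beta)\cap\operatorname{span}C\subset C$.

\noindent\textbf{(ii)} There is a unit vector $u_T$ with $\ip{u_T}{e}\le-\beta$ for every edge $e$ of $T$. If $T$ is simplicial, it can be chosen so that also $\Delta_F(u_T)\ge\beta$ for every facet $F$.
\end{lemma}

\begin{proof}
Fix $\beta'\in(0,\beta)$ and define
\[
\Psi(z):=\sum_F\big(\Delta_F(z)-\beta'|z|\big)_+\nu_F,\qquad z\in T^\circ\setminus\{0\}.
\]
Some coefficient is positive and $T^\circ$ contains no line, so $\Psi(z)\ne0$. By \eqref{faces}, if $z$ lies in a face of $T^\circ$, then only normals in that face have positive coefficients, and $\Psi(z)$ lies in the same face. After radial projection, Fact II applies to a bounded cross-section of $C$ and provides a unit vector $u\in C$ with $\Psi(u)\in\ri C$. Thus, the normals $\nu_F$ with $\Delta_F(u)\ge\beta'$ do not all lie in one facet of $C$. By letting $\beta'\uparrow\beta$ along a subsequence for which this set of normals is constant and $u$ converges, we obtain the same statement with $\beta$ in place of $\beta'$.

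For each facet $C'$ of $C$, pick $F$ with $\Delta_F(u)\ge\beta$ and $\nu_F\notin C'$. Then \eqref{faces} gives $\dist(u,C')\ge\beta$, which proves (i). For (ii), take $C=T^\circ$ and $u_T:=u$. From $u_T+\beta e\in T^\circ$ we get $\ip{u_T}{e}\le-\beta$. If $T$ is simplicial, then any $n-1$ of the normals lie in a facet of $T^\circ$, so all $n$ of them satisfy $\Delta_F(u_T)\ge\beta$.
\end{proof}

The next proposition is the central step of the paper.

\begin{prop}\label{prop:simplicial}
If a fan of simplicial corners has margin $\beta$, then $\beta^2\le1/n$. If the fan is finite and $\beta^2=1/n$, then it contains the $2^n$ orthants of an orthonormal basis.
\end{prop}

\begin{proof}
For a member $T$ with edges $e_1,\ldots,e_n$, let $c_T$ be the point of least norm in
\[
K_T:=\Big\{\sum_{k=1}^na_ke_k:a_1,\ldots,a_n\ge1\Big\}.
\]
We show that $|c_T|$ is always large, and that it can be decreased by crossing a facet whenever it exceeds $1/\beta$.

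\noindent\textbf{STEP 1: Lower bound on $|c_T|$.} By Lemma \ref{lem:ball}(ii), for all $a_1,\ldots,a_n\ge0$,
\begin{equation}\label{mass}
\Big|\sum_ka_ke_k\Big|\ge-\sum_ka_k\ip{u_T}{e_k}\ge\beta\sum_ka_k.
\end{equation}
In particular, $|c_T|\ge n\beta$.

\noindent\textbf{STEP 2: Exchange of an edge.} Write $c_T=\sum_ka_ke_k$ and $z:=-c_T$. By minimality, $\ip{z}{e_k}\le0$ for all $k$, with equality if $a_k>1$. Hence $z\in T^\circ$, and there is a facet $F$ with
\begin{equation}\label{good}
\Delta_F(z)\ge\beta|z|.
\end{equation}
Consider any such facet. Let $e_j$ and $e'$ be the edges of $T$ and $T_F$, respectively, which are not in $F$. Set $g_1:=-e_j$ and $g_2:=e'$.

\noindent\textbf{Claim.} For $k=1,2$ we have $\ip{z}{g_k}>0$, and there is $b_k\in g_k+F$ with
\begin{equation}\label{steps}
|b_k|\le1,\qquad\ip{z}{b_k}\ge\beta|z||b_k|.
\end{equation}

\noindent\textbf{Proof of the Claim.} We have $Z_F=(F+\R g_1)^\circ$ and $T_F^\circ=(F+\R_{\ge0}g_2)^\circ$. By \eqref{good} and Fact I, there is a unit vector $y\in sg_k+F$ with $\ip{z}{y}\ge\beta|z|$, where $s\in\R$ if $k=1$ and $s\ge0$ if $k=2$. Since $z$ is nonpositive on $F$,
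\[
s\ip{z}{g_k}\ge\beta|z|>0.
\]
One of the two factors is known to be nonnegative, namely, $\ip{z}{g_1}$ for $k=1$ and $s$ for $k=2$. Thus both are positive. Take $b_k:=g_k$ if $s\le1$, and $b_k:=y/s$ if $s>1$. $\triangleleft$

The Claim gives $\ip{z}{e_j}<0$, and hence $a_j=1$. Adding $b_1+b_2$ to $c_T$ therefore removes $e_j$, introduces $e'$ with coefficient one, and decreases no other coefficient. Consequently, $c_T+b_1+b_2\in K_{T_F}$. Let $\ell:=|b_1|+|b_2|$. By \eqref{mass} for $T_F$ we have $|b_2|\ge\beta$, so $\beta\le\ell\le2$. It follows from \eqref{steps} that
\begin{equation}\label{descent}
|c_{T_F}|^2\le|c_T+b_1+b_2|^2\le|c_T|^2-2\beta|c_T|\ell+|b_1+b_2|^2\le|c_T|^2-\ell\big(2\beta|c_T|-\ell\big).
\end{equation}

\noindent\textbf{STEP 3: The bound.} Suppose that $n\beta^2>1$. By Step 1 and \eqref{descent}, every member $T$ has a facet $F$ with
\[
|c_{T_F}|^2\le|c_T|^2-2\beta(n\beta^2-1).
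\]
Iterating this fixed decrease leads to a negative squared norm. Hence $\beta^2\le1/n$.

\noindent\textbf{STEP 4: The case of equality.} Let the fan be finite, let $n\beta^2=1$, and let $T$ minimize $|c_T|$. Then \eqref{descent} gives $\beta|c_T|\le\ell/2\le1$, so $|c_T|=\sqrt n$ by Step 1. Equality in \eqref{mass} yields, for every minimizer $T$,
\begin{equation}\label{tight}
c_T=e_1+\cdots+e_n=-\sqrt n\,u_T,\qquad\ip{c_T}{e_k}=1,\quad k=1,\ldots,n.
\end{equation}
By Lemma \ref{lem:ball}(ii), every facet $F$ now satisfies \eqref{good}. For each of them, minimality forces equality throughout \eqref{descent}. Thus $T_F$ is a minimizer, $c_{T_F}=c_T+b_1+b_2$, and $|b_1+b_2|=\ell=2$, which means that $b_1=b_2$. By \eqref{tight} for $T_F$, the vectors $b_1-g_1$ and $b_2-g_2$ of $F$ have sum zero, so both vanish. Therefore $e'=-e_j$ and $c_{T_F}=c_T-2e_j$. Comparing the inner products in \eqref{tight} for $T$ and $T_F$ gives $\ip{e_j}{e_k}=0$ for $k\ne j$. Hence $T$ is an orthant, and its reflection in each facet is again a minimizer in the fan. Repeated reflections produce all $2^n$ orthants.
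\end{proof}

A corner which is not simplicial has several edges outside some of its facets, so the exchange is not available. For such corners we use a volume estimate and a bound on angles.

\begin{prop}\label{prop:general}
Every fan with margin $\beta$ satisfies the following.

\noindent\textbf{(i)} $\beta^2\le2\pi e/n$.

\noindent\textbf{(ii)} $|\ip{\nu_F}{\nu_G}|\le1-2\beta^2$ for any two distinct facets $F,G$ of a member.

\noindent\textbf{(iii)} If $n\le3$, then $\beta^2\le1/n$.
\end{prop}

\begin{proof}
\textbf{Proof of (i).} Fix a member $T$. For a $k$-dimensional face $C$ of $T^\circ$, let $V(C)$ be the $k$-dimensional volume of $C\cap B(0;1)$, so that $V(C)=1$ for $k=1$. For $k\ge2$, take $u$ from Lemma \ref{lem:ball}(i), and for each facet $C'$ of $C$ form the pyramid with apex $u$ and base $C'\cap B(0;1)$. These pyramids lie in $C\cap B(0;1)$, have disjoint relative interiors, and have height at least $\beta$. Since $C$ has at least $k$ facets,
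\[
V(C)\ge\frac{\beta}{k}\sum_{C'}V(C')\ge\beta\min_{C'}V(C').
\]
By induction, $\beta^n\le\beta^{n-1}\le V(T^\circ)\le\omega_n\le(2\pi e/n)^{n/2}$.

\noindent\textbf{Proof of (ii).} If two unit vectors have inner product greater than $1-2\beta^2$, then their unit bisector $z$ is at distance less than $\beta$ from both rays that they span. Suppose that this happens for $\nu_F$ and $\nu_G$. Both rays lie in $T^\circ$, and by \eqref{faces} each set $Z_H$ contains at least one of them. This contradicts the margin condition for $T$. Suppose that it happens for $-\nu_F$ and $\nu_G$, and consider the member $T_F$. The first ray lies in $T_F^\circ$, and in $Z_H$ for every facet $H\ne F$ of $T_F$. The second lies in the polar of $(T_F)_F=T$. This contradicts the margin condition for $T_F$.

\noindent\textbf{Proof of (iii).} Planar corners are simplicial, so let $n=3$ and suppose that $\beta^2>1/3$. If a member had four facets, then by (ii) the Gram matrix of their normals would be strictly diagonally dominant, and hence nonsingular. This is impossible in $\R^3$. Thus all members are simplicial, contrary to Proposition \ref{prop:simplicial}.
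\end{proof}

\section{Input Thresholds for Confined Space-Time Discretizations}

We return to system \eqref{system} and begin with the construction. Each agent moves at constant speed along a coordinate axis, so that its cell is translated into the next one.

\begin{prop}\label{prop:cubes}
Assume that
\begin{equation}\label{sufficient}
\vm\ge\kappa_nM+3L_0M\delta t.
\end{equation}
Consider a grid of closed cubes $Q$ of diameter $M\delta t$, and let $\cS$ consist of the connected components of the sets $Q\cap D$. Then $\cS-\delta t$ is confined.
\end{prop}

\begin{proof}
Each component is open in $Q$ and closed in $D$, so $\cS$ is a cell decomposition, with $\dm\le M\delta t$. Given a configuration of agent $i$, choose a point in each of its cells and let $\bar f$ be the value of $f_i$ at these points. Among the $2n$ vectors of length $M/\sqrt n$ parallel to the axes, there is one, say $a$, with $\ip{a}{\bar f}\ge M|\bar f|/n$. Hence
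\[
|a-\bar f|^2\le|\bar f|^2-\frac{2M}{n}|\bar f|+\frac{M^2}{n}\le\kappa_n^2M^2,
\]
where, by convexity, it suffices to check the last inequality at $|\bar f|=0$ and $|\bar f|=M$.

Consider the law $k_i:=a-f_i(x_i,\xj)$. A state within distance $(M+\vm)\delta t$ of a cell is within distance $3M\delta t$ of the chosen point. On such states $|k_i|\le\kappa_nM+3L_0M\delta t\le\vm$, so $k_i$ has Property (P). Thus, whichever laws with Property (P) the other agents use, $x_i(t)=x_i(0)+ta$ lies in $D$ for $t\in[0,\delta t]$.

Let $S\subset Q$ be the cell of agent $i$. The cube $Q':=Q+\delta t\,a$ shares a facet with $Q$. The connected set $S+\delta t\,a\subset Q'\cap D$ lies in a single component $S'$, so the transition to $S'$ is well posed. If $x_i(0)\in\inte S$, then the trajectory meets no cube except $Q$ and $Q'$. Its parts in these cubes are connected, and hence lie in $S$ and $S'$, respectively. Therefore the transition is confined.
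\end{proof}

In this construction interior points are taken to interior points, so confinement persists along every path of the abstraction. Our main result shows that the constant $\kappa_n$ in \eqref{sufficient} cannot be lowered for simple cells.

\begin{thm}\label{thm:main}
Let $\cS-\delta t$ be a confined discretization for \eqref{system}. Assume that there are an agent $i$, a point $x_*$ with $B(x_*;4\dm)\subset D$ and a number $M_*>0$, such that $f_i(x_*,\cdot)$ takes every value of norm $M_*$.

\noindent\textbf{(i)} If all cells are simple curved polytopes, then
\begin{equation}\label{necessary}
\vm\ge\kappa_nM_*-4L_2\dm.
\end{equation}

\noindent\textbf{(ii)} If the cells are all convex or all curved polytopes, then
\begin{equation}\label{necessary:convex}
(\vm+4L_2\dm)^2\ge\Big(1-\frac{2\pi e}{n}\Big)M_*^2,
\end{equation}
and for $n\le3$ also \eqref{necessary} holds.
\end{thm}

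\begin{proof}
We may assume that $\vm+4L_2\dm<M_*$, and define $\gamma\in(0,\pi/2)$ by $M_*\cos\gamma=\vm+4L_2\dm$. Let $S\subset B(x_*;4\dm)$ be a cell, which is then compact, and let $z\in\Sph$. Choose $\xj$ with $f_i(x_*,\xj)=M_*z$, cells containing these neighbor states, and a confined transition from $S$ to some $S'$ for the resulting configuration. For $x\in S$ and $w\in\Sph$ with $\angle(w,z)<\gamma$ we have
\[
\ip{f_i(x,\xj)}{w}>M_*\cos\gamma-4L_2\dm=\vm.
\]
Lemma \ref{lem:exit}, applied with $w=z$ at a maximizer of $\ip{z}{\cdot}$, gives $S'\ne S$. The same lemma shows that $S'$ is an exit in direction $z$. Thus (H) holds, and Proposition \ref{prop:fan} provides a fan with margin $\sin\gamma$, whose corners are simplicial in case (i). The assertions now follow from Propositions \ref{prop:simplicial} and \ref{prop:general}.
\end{proof}

For system \eqref{test} the term $4L_2\dm$ vanishes, so the theorem applies to cells of any size. The third agent lets us also decide the case of equality.

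\begin{corollary}\label{cor:threshold}
For $n\ge2$ and $0<\vm<M$, the following are equivalent.

\noindent\textbf{(a)} Every system \eqref{system} with $D=\R^n$ and these bounds has a confined discretization whose cells are simple curved polytopes.

\noindent\textbf{(b)} System \eqref{test} has such a discretization.

\noindent\textbf{(c)} $\vm/M>\sqrt{1-1/n}$.

\noindent For $n\le3$ the equivalence also holds with convex cells, or with arbitrary curved polytopes, in place of simple ones.
\end{corollary}

\begin{proof}
Proposition \ref{prop:cubes} with small $\delta t$ shows that (c) implies (a), and (a) implies (b). Assume (b), and choose a ball $B(y;\varepsilon)$ inside some cell. Let $\gamma_0:=\arccos(\vm/M)$ and pick $\gamma\in(\gamma_0,\pi/2)$ with $\gamma-\gamma_0\le\varepsilon/M$. Given $z\in\Sph$, assign that cell to agent 3, and a cell containing $x_2:=y+Mz$ to agent 2.

If $w\in\Sph$ and $\angle(w,z)<\gamma$, there is $z'\in\Sph$ with $\angle(z',z)\le\varepsilon/M$ and $\angle(z',w)<\gamma_0$. The state $x_3:=y+M(z-z')$ lies in $B(y;\varepsilon)$ and produces the drift $Mz'$, which satisfies $\ip{Mz'}{w}>\vm$. By Lemma \ref{lem:exit}, every cell has $\gamma$-exits. Propositions \ref{prop:fan} and \ref{prop:simplicial} give $\vm/M>\cos\gamma\ge\kappa_n$. For the last assertion, use Proposition \ref{prop:general}(iii) in place of Proposition \ref{prop:simplicial}.
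\end{proof}

By \eqref{necessary:convex} and Proposition \ref{prop:cubes}, the corresponding threshold for convex cells lies between $\sqrt{1-2\pi e/n}$ and $\kappa_n$ for $n\ge18$, and is thus $1-\Theta(1/n)$. We next show that right angles are needed to attain $\kappa_n$ with simple polytopes.

\begin{corollary}
Let $\cS$ be a locally finite decomposition of $\R^n$ into simple convex polytopes. Assume that for every $\vm\in(\kappa_nM,M)$, some dilate of $\cS$ and some time step form a confined discretization for \eqref{test}. Then every cell is a rectangular box.
\end{corollary}

\begin{proof}
Dilations do not change tangent cones. By the proof of Theorem \ref{thm:main}, the finite fan at any vertex has margin $\sqrt{1-(\vm/M)^2}$ for each of these values of $\vm$, and hence margin $1/\sqrt n$. By Proposition \ref{prop:simplicial} it contains all orthants of an orthonormal basis. Its members have disjoint interiors, so there are no others. Thus, the facet normals of a cell at each of its vertices are orthonormal. Adjacent vertices share $n-1$ of them, so all vertices of the cell use the same basis up to signs, and the cell is a box.
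\end{proof}

Finally, we drop all assumptions on the shape of the cells and count their walls instead. The cubic grid satisfies the hypothesis below with $m=n$, and so does any decomposition in which at most $n+1$ cells have a common point. For such decompositions the gap between the threshold and one is at most $O(\ln n/n)$.

\begin{thm}\label{thm:walls}
Let $\cS-\delta t$ be any confined discretization for \eqref{test}. If no point lies on more than $m\ge1$ walls of the same cell, then
\[
\frac{\vm}{M}\ge1-\frac{7+6\ln m}{n-1}.
\]
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

\section{Example}

Consider the network of \cite[Section 7]{BD}, with the boundary repulsion removed and the agents placed in $\R^3$:
\begin{align*}
\dot x_1&=\sat_\rho(x_2-x_1)+v_1, & \dot x_2&=v_2,\\
\dot x_3&=\sat_\rho(x_2-x_3)+v_3, & \dot x_4&=\sat_\rho(x_3-x_4)+v_4.
\end{align*}
Here $M=\rho$ and $L_0=2$, and we take $\rho=10$. Well posed discretizations exist for every $\vm\in(0,10)$. For $\vm=8.5$, condition \eqref{sufficient} holds with $\delta t=0.005$, so cubes of diameter $0.05$ give a confined one.

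Conversely, when agent 2 is sufficiently far away in direction $z$, the drift of agent 1 is as close as we wish to $\rho z$ throughout a given cell. By Lemma \ref{lem:exit}, all cells of a confined discretization have $\gamma$-exits for every $\gamma\in(0,\arccos(\vm/\rho))$. Propositions \ref{prop:fan} and \ref{prop:general}(iii) show that convex cells of any size require
\[
\vm\ge10\sqrt{2/3}>8.16.
\]
In particular, for $\vm=8$ no decomposition into convex cells or curved polytopes works. For the same network in the plane, \eqref{sufficient} holds with $\vm=8$ and the time step above.

Proposition \ref{prop:general}(ii) also quantifies the cost of other familiar cells. If some cell has a dihedral angle $\theta$, then $\vm\ge\rho\sqrt{(1+|\cos\theta|)/2}$ is necessary. This gives $\vm>8.66$ for regular hexagonal prisms and rhombic dodecahedra, where $|\cos\theta|=1/2$, and $\vm>8.88$ for truncated octahedra, where $|\cos\theta|=1/\sqrt3$ occurs. None of these can replace the cubes at $\vm=8.5$.

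\section{Conclusions}

We have determined when the sampled transitions of \cite{BD} can be replaced, for all systems with given bounds, by confined transitions between simple curved polytopes. This is possible exactly when $\vm>M\sqrt{1-1/n}$, and in three dimensions the same is true for convex cells. With weaker inputs, a well posed abstraction on such cells must in general account for further cells met during a step.

Two questions remain open. The first is whether convex cells which are not simple can improve on $\kappa_n$ for some $n\ge4$. By Theorem \ref{thm:main}, they can enlarge the gap $1-(\vm/M)^2$ by a factor of at most $2\pi e$. The second is whether the threshold tends to one without any restriction on the cells. By Theorem \ref{thm:walls}, a counterexample would need exponentially many walls of one cell through a single point.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:facets}]
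Assume first that the cells are convex, and let $S$ have $\gamma$-exits. Choose finitely many directions whose open caps of angular radius $\gamma$ cover $\Sph$, and separate $S$ from each corresponding exit by a hyperplane. Every boundary point of $S$ has a nonzero normal, so by \eqref{exit} it lies in one of these exits, and hence on one of the hyperplanes. It follows that $S$ is the intersection of the corresponding half-spaces. Indeed, otherwise a segment from $\inte S$ to a point of this intersection outside $S$ would cross the boundary of $S$ off all the hyperplanes. Thus $S$ is a polytope, which proves the first assertion.

Now let $F$ be a facet of a cell $S\subset B(x_*;3\dm)$, let $x\in\ri F$ have outer unit normal $\nu$, and let $S'$ be an exit in direction $\nu$. By \eqref{exit} and continuity of the normal, $S'$ contains all points of $F$ near $x$. In particular, $S'\subset B(x_*;4\dm)$ is a curved polytope. These points belong to $S$, so they are boundary points of $S'$. Hence, $\Tan(S',x)$ contains $\nu^\perp$ and differs from $\R^n$. It is therefore a half-space, and $x\in\ri F'$ for a facet $F'$ of $S'$.

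Near $x$ we have $F\subset F'$, and as both are $C^1$ hypersurfaces, they coincide there. The two cells have disjoint interiors, so they lie on opposite sides, and $x\in\inte(S\cup S')$. No third cell contains $x$, since its interior would then meet $S\cup S'$. Thus, the pair $(S',F')$ is determined by $x$ and is locally constant in $x$. Since $\ri F$ is connected, we get $\ri F\subset\ri F'$.

If $S\subset B(x_*;2\dm)$, then $S'\subset B(x_*;3\dm)$, and the same argument applied to $(S',F')$ gives the reverse inclusion. Taking closures yields $F=F'$, and we set $S_F:=S'$. The normals are opposite on $\ri F$, and by continuity on all of $F$.
\end{proof}

The last proof uses concentration of measure to force many sets to overlap. A related use of volume growth, for counting the members of a partition near a point, appears in \cite{VDPRV}.

\begin{proof}[Proof of Theorem \ref{thm:walls}]
Let $\kappa:=\vm/M$, $r_0:=\sqrt{2(1-\kappa)}$ and $s:=1/\sqrt{n-1}$, and fix $r\in(0,r_0)$. For a cell $S$, let $h_S(w):=\max_{x\in S}\ip{w}{x}$, $w\in\Sph$. The mean $\mathbb Eh_S$ is invariant under translations, and hence at most $\dm$. We may therefore select a cell $S$ such that
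\begin{equation}\label{widest}
\mathbb Eh_{S'}-\mathbb Eh_S\le\tfrac12M\delta t\,(r_0^2-r^2)\quad\text{for all cells }S'.
\end{equation}
For each $z\in\Sph$, assign $S$ to agent 1, and cells containing $Mz$ and $0$ to agents 2 and 3. Let $\sigma(z)$ be the target of a confined transition for this configuration. For each of the countably many cells $S'$ in the range of $\sigma$, define on $\Sph$ the functions
\[
\psi_{S'}(w):=\inf\{|w-z|:\sigma(z)=S'\},\qquad\phi_{S'}:=(r-\psi_{S'})_+.
\]

\noindent\textbf{STEP 1: Each $\phi_{S'}$ has small mean.} If agents 2 and 3 rest at $Mz$ and $0$, then the drift of agent 1 equals $Mz$ during the whole step. Thus, for each $x\in S$, the cell $\sigma(z)$ meets $B(x+M\delta t\,z;\vm\delta t)$, which gives
\[
h_{\sigma(z)}(w)\ge h_S(w)+M\delta t\,(\ip{z}{w}-\kappa).
\]
Taking the supremum over $z$ with $\sigma(z)=S'$, we get $h_{S'}-h_S\ge\frac12M\delta t\,(r_0^2-\psi_{S'}^2)$. By \eqref{widest}, it follows that $\|\psi_{S'}\|_2\ge r$. Since $\psi_{S'}$ is 1-Lipschitz, \eqref{moment} with $q=2$ gives $\|\psi_{S'}-\mathbb E\psi_{S'}\|_2\le s$, and hence $r\le\mathbb E\psi_{S'}+s$. Therefore $\phi_{S'}\le s+|\psi_{S'}-\mathbb E\psi_{S'}|$, and
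\begin{equation}\label{mean}
\mathbb E\phi_{S'}\le2s.
\end{equation}

\noindent\textbf{STEP 2: At most $m$ of the functions are positive at any point.} Let $w\in\Sph$ and let $x$ maximize $\ip{w}{\cdot}$ over $S$. If $\phi_{S'}(w)>0$, there is $z$ with $\sigma(z)=S'$ and $|w-z|<r_0$, that is, $\ip{Mz}{w}>\vm$. By Lemma \ref{lem:exit}, $x\in\Wall(S,S')$, and this holds for at most $m$ cells $S'$. Each $\phi_{S'}$ is 1-Lipschitz, and its gradient vanishes almost everywhere on its zero set. Hence,
\begin{equation}\label{gradients}
\sum_{S'}\|\nabla\phi_{S'}\|_q^q\le m,\qquad q\ge2.
\end{equation}

\noindent\textbf{STEP 3: Conclusion.} For every $w\in\Sph$ we have $\phi_{\sigma(w)}(w)=r$. Together with \eqref{mean}, \eqref{moment} and \eqref{gradients}, this implies
\[
(r-2s)_+^q\le\sum_{S'}\|\phi_{S'}-\mathbb E\phi_{S'}\|_q^q\le\big(s\sqrt{q-1}\big)^qm.
\]
Select $q:=2+2\ln m$, so that $m^{1/q}\le\sqrt e$. Then $r\le s\big(2+\sqrt{e(1+2\ln m)}\big)$. Letting $r\uparrow r_0$ and squaring, we obtain
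\[
1-\kappa=\frac{r_0^2}{2}\le\frac{4+e(1+2\ln m)}{n-1}\le\frac{7+6\ln m}{n-1}.\qedhere
\]
\end{proof}

\end{document}
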